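\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{{\mathcal S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}

\begin{document}

\title{\huge Stability Thresholds for Lazy Nonlinear Markov Chains That Do Not Depend on the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite irreducible nonlinear Markov chains, in continuous time and, when they are lazy, in discrete time. We prove that weak feedback implies global exponential stability, with a threshold that involves neither the number of states nor the mixing time. The stationary flows of the frozen chains are assumed to be carried by cycles of length at most $\ell$ (detailed balance is $\ell=2$), with weights that vary by at most a factor $\Lambda$. It then suffices that the logarithm of the stationary vector be $(\ell\Lambda)^{-O(1)}$-Lipschitz in total variation. The feedback need not be monotone, symmetric, or derived from a potential. Examples show that neither $\ell$ nor $\Lambda$ can be left out. The proof rests on an inequality by which entropy dissipation controls half a time derivative of the distribution in $\ell_1$. For the exponential opinion model with groupings, on lazy networks and with couplings in $[0,1]$, we find that the worst-case threshold is exactly $2$ on reversible networks and of order $1/\ell$ on directed ones, and we bound the effect of bias.
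\end{abstract}

\noindent{\bf Keywords:} nonlinear Markov chains, global stability, entropy dissipation, opinion dynamics, influence networks.

\section{Introduction}
In reflected-appraisal models of social influence, the mechanism that redistributes influence depends on the current distribution of influence \cite{jia2015}. Askarzadeh, Fu, Halder, Chen and Georgiou \cite{source} treated such models as nonlinear Markov chains \cite{kolokoltsov} and obtained stability from contractivity in $\ell_1$. They also introduced a model with \emph{groupings}, in which the confidence of an individual responds to the standing of others. There the Jacobian generally has negative entries, however weak the reinforcement, and the question of global stability was left open.

This is an instance of a general question. \emph{Is a nonlinear Markov chain globally stable whenever its feedback is weak, no matter how large or slowly mixing the chain is?} Nonlinear Dobrushin conditions \cite{butkovsky,shchegolev,hsu} compare the sensitivity of the kernel with the overlap of its rows. On a slowly mixing network they must be verified over a long horizon, along which the feedback accumulates. The perturbative result of \cite[Section~3]{budhiraja} has a threshold that depends on the chain. Other results use a potential \cite{budhiraja,halder}, order preservation \cite{source,limunch}, a particular reinforcement law \cite{jia2017}, or at most three states \cite{neumann}. Without a potential, feedback can sustain oscillations even when every frozen process is reversible; see \cite{mourrat} for an example with diffusions, and \cite{wangchizat} for local convergence in that setting. We show that the answer is governed by two parameters that are unrelated to mixing.

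Specifically, let $\cS$ be the probability simplex in $\mathbb R^n$, $n\ge2$. Let $\Pi(p)$ be an irreducible row-stochastic matrix that is continuously differentiable in $p\in\cS$. We study
\begin{subequations}\label{eq:model}
\begin{align}
p(t+1)&=\Pi(p(t))^Tp(t),\label{eq:dt}\\
\dot p(t)&=(\Pi(p(t))^T-I)p(t).\label{eq:ct}
\end{align}
\end{subequations}
Let $\pi(p)$ be a positive vector with $\Pi(p)^T\pi(p)=\pi(p)$, not necessarily normalized. The stationary flow is a circulation, so it is a superposition of flows around simple directed cycles $c$:
\begin{equation}\label{eq:cycles}
\pi_i(p)\Pi_{ij}(p)=\sum_{c\,\ni\,(i,j)}K_c(p),\qquad i\ne j.
\end{equation}

\begin{definition}
Let $\ell\ge2$, $\Lambda\ge1$, $\gamma\ge0$. The chain is of \emph{class} $(\ell,\Lambda,\gamma)$ if \eqref{eq:cycles} holds with a continuously differentiable $\pi$, a fixed family of cycles of length at most $\ell$, and continuous weights $K_c(p)>0$, such that for all $p,q\in\cS$ and all $c,i$,
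\begin{gather}
K_c(p)\le\Lambda K_c(q),\qquad \Pi_{ii}(p)\ge 1/(2\Lambda),\label{eq:Lambda}\\
|\log\pi_i(p)-\log\pi_i(q)|\le\tfrac\gamma2\|p-q\|_1.\label{eq:gamma}
\end{gather}
\end{definition}
The bound on $\Pi_{ii}$ is a laziness condition. In continuous time it only fixes the unit of time.

The model with groupings of \cite[Section~V]{source} is
\begin{equation}\label{eq:group}
\Pi(p)=\diag(r(Wp))+\big(I-\diag(r(Wp))\big)C.
\end{equation}
Here $C$ is an irreducible stochastic matrix with stationary vector $\bar\pi$, the reinforcement function $r$ acts entrywise, and $W$ describes the groups. In \cite{source} $W$ is stochastic; we allow any entries in $[0,1]$. With $\pi_i(p)=\bar\pi_i/(1-r((Wp)_i))$, the flow in \eqref{eq:cycles} equals $\bar\pi_iC_{ij}$ for every $p$. Hence, if all $C_{ii}\ge\frac12$, the \emph{exponential model} $r(x)=1-e^{-\gamma x}$ is of class $(\ell,1,\gamma)$. One can take $\ell=2$ if $C$ is reversible, and the length of the longest cycle in any case.

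A second example is the logit rule $\Pi_{ij}=C_{ij}e^{v_j}/(e^{v_i}+e^{v_j})$, $i\neq j$, with payoffs $v=\gamma Wp$. For reversible $C$ with $C_{ii}\ge\frac12$, it is of class $(2,e^\gamma,\gamma)$.

The paper is organized as follows. Section~\ref{sec:main} proves global stability for $\gamma\le(\ell\Lambda)^{-O(1)}$ (Theorem~\ref{thm:main}). Section~\ref{sec:exp} treats $\Lambda=1$. It gives the exact threshold for $\ell=2$ (Theorem~\ref{thm:two}), and the order of the threshold for general $\ell$ together with a bound on the effect of bias (Theorem~\ref{thm:ell}). Section~\ref{sec:df} treats linear reinforcement on reversible networks in continuous time. Section~\ref{sec:flows} shows that $\Lambda$ cannot be left out, and Section~\ref{sec:end} lists open questions.

\section{Stability under weak feedback}\label{sec:main}
We write $\circ$ for the entrywise product, take quotients and logarithms of vectors entrywise, and set $\ip{x}{y}=x^Ty$. On a given cycle, $i^+$ and $i^-$ are the successor and predecessor of $i$. With $u=p/\pi(p)$, \eqref{eq:cycles} gives
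\begin{equation}\label{eq:field}
\big((\Pi(p)^T-I)p\big)_i=\sum_{c\ni i}K_c(p)(u_{i^-}-u_i).
\end{equation}
The notation $X\lesssim Y$ means $X\le(\ell\Lambda)^aY$ for an absolute constant $a$.

\begin{thm}\label{thm:main}
There is an absolute constant $a_0$ such that, for every chain of class $(\ell,\Lambda,\gamma)$ with
\[
\gamma\le(\ell\Lambda)^{-a_0},
\]
the systems \eqref{eq:dt} and \eqref{eq:ct} have a unique equilibrium $p^\star$, and it is globally exponentially stable on $\cS$.
\end{thm}

The rate of convergence depends on the chain, as it must. The idea of the proof is a balance. Along a recurrent trajectory, the entropy dissipated equals the work $\int\ip{\log\pi}{dp}$ done by the feedback. The work is an area, so it is at most a multiple of $\gamma$ times the squared norm of half a time derivative of $p$. We show that dissipation in turn dominates this squared norm, so for small $\gamma$ both vanish.

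\subsection{\bf Dissipation controls half a time derivative}
Fix cycles of length at most $\ell$ and constants $K_c>0$. Let $(p(t),u(t),k(t))_{t\ge0}$ be a bounded stationary random process with right-continuous paths. Assume that $p(t)\in\cS$, that $k_c(t)\in[1,\Lambda]$, and that the $u_i(t)$ are bounded below by a positive constant. Assume also that $p$ is Lipschitz, with right derivative given by
\begin{equation}\label{eq:weak}
\ip{\dot p}{\theta}=\sum_cK_ck_c\sum_{i\in c}u_i(\theta_{i^+}-\theta_i),\qquad\theta\in\mathbb R^n.
\end{equation}
Define
\[
\sigma_c=\sum_{i\in c}u_i,\quad o_c=\max_{i,j\in c}|u_i-u_j|,\quad
D=\sum_cK_c\frac{o_c(0)^2}{\sigma_c(0)}.
\]
The quantity $D$ will be a lower bound for the entropy dissipation, up to a factor depending on $\ell$ and $\Lambda$. Write $\rms{x}=(\E\|x\|_1^2)^{1/2}$. Given a random vector $\mu$ with positive entries, put
\begin{align*}
\omega(h)&=\sup_{0\le t\le h}\rms{p(t)-p(0)},\\
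\varepsilon(h)&=\sup_{0\le t\le h}\rms{p(t)-\mu\circ u(t)}.
\end{align*}
Sums over $h$ always run over the integer powers of $2$. The quantity
\[
N^2=\sum_h\omega(h)^2/h
\]
is finite, because $\omega(h)\le2$ and $\omega(h)=O(h)$.

\begin{prop}\label{prop:key}
For $h_0\in\{0,1\}$,
\[
N^2\lesssim \E D+\sum_{h>h_0}\frac{\varepsilon(h)^2}{h}+h_0\rms{\dot p(0)}^2.
\]
\end{prop}

The proof uses two lemmas. At a scale $h$, the average of a process $f$ against a kernel $\psi$ is denoted by
\[
f[\psi]=\int_0^\infty\psi(s)f(hs)\,ds.
\]

\begin{lemma}\label{lem:avg}
Let $(f,\sigma)$ be a bounded stationary pair of real processes with right-continuous paths, with $\sigma$ bounded below by a positive constant. Put $b(h)=\int_0^hf\big/\int_0^h\sigma$ and $Q=\E[f(0)^2/\sigma(0)]$. Then
\begin{equation}\label{eq:max}
\E\Big[\sigma(0)\sup_{h>0}b(h)^2\Big]\le4Q.
\end{equation}
If $\psi$ is $L$-Lipschitz and supported in $[0,1]$, then
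\begin{equation}\label{eq:square}
\sum_h\E\,\frac{\big((f-b(h)\sigma)[\psi]\big)^2}{\sigma[1_{[0,1]}]}\le4L^2Q.
\end{equation}
\end{lemma}
\begin{proof}
The one-sided Hardy--Littlewood maximal operator has norm at most $2$ on $L^2(\mathbb R)$ \cite{hardy}. Applied to $f/\sigma$ in the time variable $\int_0^t\sigma$, it gives
\[
\int_0^T\!\sigma(t)\sup_{h\le T'}\bigg(\frac{\int_t^{t+h}f}{\int_t^{t+h}\sigma}\bigg)^{\!2}dt\le4\int_0^{T+T'}\frac{f^2}{\sigma}.
\]
Take expectations, divide by $T$, and let $T\to\infty$ and then $T'\to\infty$. This proves \eqref{eq:max}.

Let $\Phi(h)=\E[b(h)^2h^{-1}\int_0^h\sigma]$, so that $0\le\Phi\le Q$. Divide $[0,h]$ into $2^j$ equal intervals, and let $b_j$ equal $\int_If/\int_I\sigma$ on each such interval $I$. Then $(b_j)$ is a martingale for the measure $\sigma\,dt$. It starts at $b(h)$ and converges to $f/\sigma$. By orthogonality and stationarity,
\[
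\E\,\frac1h\int_0^h\sigma(b_{j+1}-b_j)^2=\Delta(2^{-j}h),
\]
where $\Delta(h)=\Phi(h/2)-\Phi(h)\ge0$ and $\sum_h\Delta(h)\le Q$. The function $\sigma(b_{j+1}-b_j)$ has integral zero on each of the $2^j$ intervals. Its average against $\psi$ is therefore at most $L2^{-j}h^{-1}\int_0^h\sigma|b_{j+1}-b_j|$ in modulus. By Cauchy--Schwarz, the $h$th term of \eqref{eq:square} is at most $2L^2\sum_{j\ge0}2^{-j}\Delta(2^{-j}h)$. Now sum over $h$.
\end{proof}

Define
\[
m_c=\sup_{h>0}\frac{\int_0^ho_c}{\int_0^h\sigma_c},\qquad G=\sum_cK_c\sigma_c(0)m_c^2.
\]
Let $\eta$ be smooth and supported in $(0,1)$, with $\int\eta=0$. Only two fixed choices of $\eta$ will be used, so we ignore the dependence of constants on it. Let $\tau(s)=(1-s/2)_+$ for $s\ge0$. At scale $h$, put
\[
U_i=u_i[\tau],\qquad\Sigma_c=\sigma_c[\tau]=\sum_{i\in c}U_i.
\]
We call the processes $u_i-u_j$ and $k_c(u_i-u_j)$, with $i,j\in c$, the \emph{differences} on $c$. For a difference $f$, let $b_f=\int_0^hf/\int_0^h\sigma_c$, so that $|b_f|\le\Lambda m_c$. Set
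\[
R_c=\max_{f}\max_{\psi\in\{\eta,\eta'\}}|(f-b_f\sigma_c)[\psi]|,\quad
H_h=\sum_cK_c\frac{R_c^2}{\Sigma_c}.
\]
Since $|f|\le\Lambda o_c$ and $\sigma_c[1_{[0,1]}]\le2\Sigma_c$, Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:GH}
\E G\le4\E D,\qquad\sum_h\E H_h\lesssim\E D.
\end{equation}
Finally, let
\begin{align*}
\rho&=\int_0^2\|p(hs)-p(0)\|_1ds,\\
\nu&=\|p(0)-\mu\circ u(0)\|_1+\int_0^2\|p(hs)-\mu\circ u(hs)\|_1ds.
\end{align*}

\begin{lemma}\label{lem:local}
On every path and for every $h>0$,
\[
\|p[\eta']\|_1^2\lesssim hH_h+(\rho+\nu)\big(\nu+\min\{1,hG\}\big).
\]
\end{lemma}
\begin{proof}
Since $\|p[\eta']\|_1\lesssim\min\{1,\rho\}$, we may assume that $\nu\le1$ and $hG\le1$. By \eqref{eq:weak}, $\ip{\dot p[\psi]}{\theta}=\sum_cK_cF_c(\psi,\theta)$, where
\[
F_c(\psi,\theta)=\sum_{i\in c}(k_cu_i)[\psi]\,(\theta_{i^+}-\theta_i).
\]
The increments of $\theta$ around $c$ sum to zero. So in $F_c$ we may replace $u_i$ by $u_i-u_j$, for any fixed $j\in c$.

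The kernel $\tau$ is a positive mixture of indicators of intervals $[0,s]$. This and right continuity give
\begin{equation}\label{eq:osc}
o_c[\tau]\le m_c\Sigma_c,\qquad o_c(0)\le m_c\sigma_c(0).
\end{equation}
Call $c$ \emph{flat} if $m_c\le1/(2\ell)$, and \emph{steep} otherwise. On a flat cycle, \eqref{eq:osc} implies that $U_i\ge\Sigma_c/(2\ell)$ and $u_i(0)\ge\sigma_c(0)/(2\ell)$ for all $i\in c$.

\emph{Step 1: discarding states whose average far exceeds their initial value.} Let
\[
g_i=\min\big\{1,\,(8u_i(0)/U_i-1)_+\big\}.
\]
Thus $g_i>0$ implies $U_i<8u_i(0)$, and $g_i<1$ implies $u_i(0)<U_i/4$. Cycles on which $g$ vanishes identically contribute nothing below, and we omit them. On the remaining flat cycles,
\begin{equation}\label{eq:flat}
\Sigma_c\le16\ell\,\sigma_c(0),\qquad|g_i-g_j|\lesssim m_c\quad(i,j\in c).
\end{equation}
The second bound holds because $g_i$ is a $2$-Lipschitz function of $\log u_i(0)-\log U_i$. We claim that
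\begin{multline}\label{eq:step1}
\sum_i\mu_iU_i(1-g_i)+h\sum_{c\ \rm steep}K_c\sum_{i\in c}U_i(g_i+g_{i^+})\\
\lesssim\nu+hG.
\end{multline}
Indeed, $h\dot p[\tau]=\frac12p[1_{[0,2]}]-p(0)$ has total mass zero, and $u_i[1_{[0,2]}]\ge U_i$. Hence
\[
h\ip{\dot p[\tau]}{g}=-h\ip{\dot p[\tau]}{\one-g}\le\nu-\tfrac14\sum_i\mu_iU_i(1-g_i).
\]
On a flat cycle, \eqref{eq:osc} and \eqref{eq:flat} give $|F_c(\tau,g)|\lesssim m_c^2\sigma_c(0)$. On a steep cycle we use $U_i\le(k_cu_i)[\tau]\le\Lambda U_i$ and $U_ig_i\le8u_i(0)$ to get
\[
F_c(\tau,g)\ge\sum_{i\in c}U_i(g_i+g_{i^+})-16\Lambda\sigma_c(0),
\]
and there $\sigma_c(0)\le4\ell^2m_c^2\sigma_c(0)$. Summing over $c$ proves \eqref{eq:step1}.

\emph{Step 2: a bounded test function.} Let
\[
\alpha_i=(\alpha_{i1},\alpha_{i2})=\frac{(u_i[\eta],u_i[\eta'])}{U_i},\qquad
\delta=\sum_i\mu_iU_i|\alpha_i|.
\]
Since $|\eta|,|\eta'|\lesssim\tau$, we have $|\alpha_i|\lesssim1$. Since both kernels have integral zero, $\delta\lesssim\rho+\nu$. If $\delta=0$, then $\|p[\eta']\|_1\lesssim\nu$ and we are done. Otherwise put
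\[
T_i=\frac{\delta\,\alpha_{i2}}{\delta+|\alpha_i|},\qquad\theta_i=g_iT_i,
\]
so that $|T_i|\le\delta$. On a steep cycle,
\[
|F_c(\eta,\theta)|\lesssim\delta\sum_{i\in c}U_i(g_i+g_{i^+}).
\]

On a flat cycle, let $M_c=\max_{i\in c}|\alpha_i|$ and $S_c=R_c+m_cM_c\Sigma_c$. By \eqref{eq:osc}, $S_c\lesssim m_c\Sigma_c$. For $\psi\in\{\eta,\eta'\}$ we have $|\sigma_c[\psi]|\le M_c\Sigma_c$, so every difference satisfies $|f[\psi]|\lesssim S_c$. The identity
\[
U_i(\alpha_i-\alpha_j)=(U_i\alpha_i-U_j\alpha_j)-(U_i-U_j)\alpha_j
\]
then gives $|\alpha_i-\alpha_j|\lesssim S_c/\Sigma_c$ on $c$. If $|\alpha_i|=M_c$, direct subtraction shows that $|T_i-T_j|\le2\delta|\alpha_i-\alpha_j|/(\delta+M_c)$. By the triangle inequality and \eqref{eq:flat},
\[
|\theta_i-\theta_j|\lesssim\frac{\delta S_c}{(\delta+M_c)\Sigma_c}+\delta m_c
\]
for all $i,j\in c$. Using $M_c^2/(\delta+M_c)\lesssim1$, we obtain
\[
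|F_c(\eta,\theta)|\lesssim\frac{\delta S_c^2}{(\delta+M_c)\Sigma_c}+\delta m_cS_c
\lesssim\frac{R_c^2}{\Sigma_c}+\delta m_c^2\sigma_c(0).
\]
Now $p[\eta']=-h\dot p[\eta]$. Summing over $c$, and using \eqref{eq:step1} for the steep cycles, gives
\begin{equation}\label{eq:step2}
|\ip{p[\eta']}{\theta}|\lesssim hH_h+\delta(\nu+hG).
\end{equation}

\emph{Step 3: conclusion.} Let $Y=\sum_i\mu_iU_i\alpha_{i2}T_i$. By the definition of $\nu$ and \eqref{eq:step1},
\[
|Y-\ip{p[\eta']}{\theta}|\lesssim\delta(\nu+hG).
\]
Since $\sum_i\mu_iU_i\le1+\nu\le2$, Cauchy--Schwarz gives
\[
\Big(\sum_i\mu_iU_i|\alpha_{i2}|\Big)^2\le Y\sum_i\mu_iU_i\frac{\delta+|\alpha_i|}{\delta}\le3Y.
\]
The left side is $\|\mu\circ u[\eta']\|_1^2$. Thus $\|p[\eta']\|_1^2\lesssim Y+\nu^2$, and the lemma follows from \eqref{eq:step2} and $\delta\lesssim\rho+\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
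Fix a smooth $\varphi$, supported in $(0,\frac12)$, with $\int\varphi=1$ and $\int s\varphi(s)ds=0$. The kernel $\zeta(s)=\varphi(s)-\frac12\varphi(s/2)$ has vanishing moments of orders zero and one. So Lemma~\ref{lem:local} applies to $\eta(s)=\int_0^s\zeta$ and to $\eta=\zeta$. Let
\[
z(h)=\rms{p[\zeta]}+\rms{p[\zeta']}.
\]
The process $Z_h(t)=\int\zeta(s)p(t+hs)ds$ is stationary, with $Z_h(0)=p[\zeta]$ and $h\dot Z_h(0)=-p[\zeta']$. By telescoping,
\[
p(t)-p(0)=\sum_h\big(Z_h(t)-Z_h(0)\big).
\]
Hence $\omega(h')\le\sum_h\min\{2,h'/h\}z(h)$, and so
\[
\frac{\omega(h')}{\sqrt{h'}}\le2\sum_h\min\Big\{\frac h{h'},\frac{h'}h\Big\}^{1/2}\frac{z(h)}{\sqrt h}.
\]
Young's convolution inequality gives $N^2\lesssim\sum_hz(h)^2/h$.

Since $z(h)\lesssim h\rms{\dot p(0)}$, the terms with $h\le h_0$ contribute $\lesssim h_0\rms{\dot p(0)}^2$. For the others we use Lemma~\ref{lem:local}. We have $\E\rho^2\le4\omega(2h)^2$, $\E\nu^2\le9\varepsilon(2h)^2$, and
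\[
\sum_h\min\{1,hG\}^2/h\le4G.
\]
Put $\mathcal E^2=\sum_{h>h_0}\varepsilon(h)^2/h$. By \eqref{eq:GH} and Cauchy--Schwarz,
\[
N^2\lesssim h_0\rms{\dot p(0)}^2+\E D+(N+\mathcal E)\big(\mathcal E+\sqrt{\E D}\big).
\]
As $N$ is finite, the terms containing it can be absorbed on the left.
\end{proof}

\subsection{\bf Proof of Theorem~\ref{thm:main}}
\emph{Equilibrium.} The equilibria of either system are the fixed points of $p\mapsto\pi(p)/\ip{\one}{\pi(p)}$. The map $v\mapsto e^v/\ip{\one}{e^v}$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So by \eqref{eq:gamma}, for $\gamma<2$ there is exactly one equilibrium $p^\star$, and it is positive. Multiplying $\pi$ and the weights by a constant, we may assume that $\pi(p^\star)=p^\star$.

\emph{Local stability.} On $\mathbb C^n$, put $\ip{x}{y}_\star=\sum_ip_i^\star x_i\bar y_i$ and
\[
(Ax)_i=\frac1{p^\star_i}\sum_{c\ni i}K_c(p^\star)(x_i-x_{i^-}).
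\]
The real part of $\ip{Ax}{x}_\star$ is
\[
\mathcal R(x)=\tfrac12\sum_cK_c(p^\star)\sum_{i\in c}|x_i-x_{i^-}|^2,
\]
which is positive unless $x$ is constant. Moreover,
\begin{equation}\label{eq:sector}
|\ip{Ax}{x}_\star|\le\tfrac\ell2\mathcal R(x),\qquad
\|Ax\|_\star^2\le\big(2-\tfrac1\Lambda\big)\mathcal R(x).
\end{equation}
For the first bound, Fourier expansion writes the contribution of a cycle of length $m$ as a nonnegative combination of the numbers $1-e^{2\pi\ii j/m}$. Each has real part at least $\sin(\pi/m)\ge2/\ell$ times its modulus. The second bound follows from Cauchy--Schwarz and $\sum_{c\ni i}K_c(p^\star)=p_i^\star(1-\Pi_{ii}(p^\star))$.

Write $p=p^\star\circ(\one+y)$, where $\ip{y}{\one}_\star=0$. The linearization of \eqref{eq:field} is
\begin{equation}\label{eq:lin}
y\mapsto-A(y-By),
\end{equation}
where $B$ is the derivative of $\log\pi$ with respect to $y$. By \eqref{eq:gamma}, $\|By\|_\star\le\frac\gamma2\|y\|_\star$. Let $\lambda$ be an eigenvalue with unit eigenvector $y$, and let $x=y-By$. Then $|\ip{y}{x}_\star-1|\le\gamma/2$, so $x$ is not constant, and $-\lambda=\ip{Ax}{x}_\star/\ip{y}{x}_\star$. For $\gamma\le1$, \eqref{eq:sector} gives
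\[
-\re\lambda\ge\big(1-\tfrac{\gamma\ell}2\big)\mathcal R(x),\qquad|\lambda|^2\le\big(2-\tfrac1\Lambda\big)\mathcal R(x).
\]
So $|1+\lambda|<1$ when $\gamma<1/(\ell\Lambda)$, and $p^\star$ is locally exponentially stable for both systems.

\emph{Invariant measures in continuous time.} Draw $p(0)$ from an invariant probability measure of \eqref{eq:ct}. The nonzero entries of $\Pi(p)$ form a fixed irreducible pattern and are bounded below. The measure is therefore carried by a compact subset of the interior of $\cS$. Put
\[
K_c=\min_{q\in\cS}K_c(q),\quad k_c=K_c(p)/K_c,\quad u=p/\pi(p),
\]
and let $v=\log\pi(p)$ and $\mu=\pi(p(0))$. Then \eqref{eq:weak} holds. For $\gamma\le1$, \eqref{eq:gamma} gives $\varepsilon(h)\le\gamma\omega(h)$. By Proposition~\ref{prop:key} with $h_0=0$,
\begin{equation}\label{eq:loop1}
N^2\lesssim\E D+\gamma^2N^2.
\end{equation}

Let $\phi(x,y)=x\log(x/y)-x+y$, so that $\phi(x,y)\ge(\sqrt x-\sqrt y)^2$. On each cycle,
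\begin{equation}\label{eq:hell}
\sum_{i\in c}(\sqrt{u_i}-\sqrt{u_{i^+}})^2\ge\frac{o_c^2}{2\ell\sigma_c}.
\end{equation}
Hence, at time $0$,
\[
-\ip{\dot p}{\log u}=\sum_cK_ck_c\sum_{i\in c}\phi(u_i,u_{i^+})\ge\frac{D}{2\ell}.
\]
The expected entropy is constant in time, so $\E\ip{\dot p}{\log p}=0$. It follows that $\E D\lesssim\E\ip{\dot p}{v}$.

To bound this work term, let $J(h)=h^{-1}\E\ip{p(h)-p(0)}{v(0)}$. By stationarity and \eqref{eq:gamma},
\begin{align}
J(h)-J(2h)&=\tfrac1{2h}\E\ip{p(2h)-p(h)}{v(h)-v(0)}\nonumber\\
&\le\tfrac{\gamma}{4h}\rms{p(h)-p(0)}^2.\label{eq:sew}
\end{align}
Now $J(h)\to\E\ip{\dot p}{v}$ as $h\to0$, and $J(h)\to0$ as $h\to\infty$. Summing over $h$ gives $\E D\lesssim\gamma N^2$, and in particular
\begin{equation}\label{eq:loop2}
\E D\lesssim\gamma(N^2+\E D).
\end{equation}

\emph{Invariant measures in discrete time.} Let $p^0,p^1,\dots$ be a stationary trajectory of \eqref{eq:dt}. It too stays in a compact subset of the interior. Let $\vartheta$ be independent of it and uniform on $[0,1)$. Define $p(t)$ as the linear interpolation of the trajectory at time $t+\vartheta$, and evaluate $u(t)$ and $k(t)$ at $p^{\lfloor t+\vartheta\rfloor}$. The resulting process is stationary and satisfies \eqref{eq:weak}.

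Since $\sum_cK_c\sigma_c\le1$, Cauchy--Schwarz gives $\|\dot p(0)\|_1^2\lesssim D$. Therefore $\rms{p(t)-p^{\lfloor t+\vartheta\rfloor}}\lesssim\sqrt{\E D}$. With $\mu=\pi(p^0)$, this yields
\[
\varepsilon(h)\lesssim\gamma\omega(h)+\sqrt{\E D},
\]
and Proposition~\ref{prop:key} with $h_0=1$ gives \eqref{eq:loop1} again.

For integers $h\ge1$, define $J(h)=h^{-1}\E\ip{p^h-p^0}{\log\mu}$. Then \eqref{eq:sew} holds for the original trajectory, and $\rms{p^h-p^0}\lesssim\omega(h)+\sqrt{\E D}$. Summing over $h\ge1$ gives $J(1)\lesssim\gamma(N^2+\E D)$. With $\Pi=\Pi(p^0)$, $u=p^0/\mu$ and $u'=p^1/\mu$,
\[
\ip{p^0}{\log u}-\ip{p^1}{\log u'}=\sum_{i,j}\mu_i\Pi_{ij}\phi(u_i,u'_j).
\]
The left side has expectation $J(1)$. By laziness, $\mu_j\Pi_{jj}\ge\frac1{2\Lambda}\sum_{i\ne j}\mu_i\Pi_{ij}$. So the right side is at least
\begin{multline*}
\frac1{2\Lambda}\sum_{i\ne j}\mu_i\Pi_{ij}\big(\phi(u_i,u_j')+\phi(u_j,u_j')\big)\\
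\ge\frac1{4\Lambda}\sum_{i\ne j}\mu_i\Pi_{ij}(\sqrt{u_i}-\sqrt{u_j})^2\ge\frac{D}{8\ell\Lambda},
\end{multline*}
by \eqref{eq:cycles} and \eqref{eq:hell}. Thus \eqref{eq:loop2} holds as well.

\emph{Global stability.} If $a_0$ is large enough, \eqref{eq:loop1} and \eqref{eq:loop2} force $\E D=0$. By irreducibility, $u$ is then almost surely a constant vector, so the state is $p^\star$. Hence the point mass at $p^\star$ is the only invariant probability measure. By the Krylov--Bogolyubov theorem, the limit set of every trajectory carries an invariant probability measure, and so it contains $p^\star$. Every trajectory therefore enters a neighborhood on which $p^\star$ is exponentially stable. By compactness the entrance times are uniformly bounded, and Lipschitz continuity completes the proof.\hfill$\square$

\begin{remark}
That an energy estimate yields half a time derivative is classical for linear parabolic equations in Hilbert space \cite{kaplan}. That theory uses the Dirichlet form of $u$. Entropy controls only the form of $\sqrt u$, and the ratio of the two is not bounded uniformly over chains. Lemma~\ref{lem:local} is what removes this dependence. The telescoping in \eqref{eq:sew} is the device behind the Young integral \cite{young}. For cycles of bounded length and the sector bound in \eqref{eq:sector}, see \cite{mathieu}.
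\end{remark}

If the threshold is allowed to depend on $n$, no assumption on cycles is needed, however small or disparate the transition probabilities are.

\begin{cor}
Suppose that $\Pi_{ii}(p)\ge\frac12$ and that
\[
\Pi_{ij}(p)\le e^{\epsilon\|p-q\|_1/2}\,\Pi_{ij}(q)
\]
for all $i\ne j$ and $p,q\in\cS$, where $\epsilon\le(3n)^{-a_0-1}$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{cor}
\begin{proof}
Give a subgraph the product of its transition probabilities as weight. By the Markov chain tree theorem, we may take $\pi_i$ to be the total weight of the spanning trees directed toward $i$. Adding the edge $(i,j)$ to such a tree gives, bijectively, a connected spanning subgraph with all out-degrees one whose cycle contains $(i,j)$. So \eqref{eq:cycles} holds with $K_c$ the total weight of the subgraphs of this kind with cycle $c$. Each product has at most $n$ factors, so the chain is of class $(n,3,n\epsilon)$.
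\end{proof}

\section{Exponential-influence models with groupings}\label{sec:exp}
We now take $\Lambda=1$. This covers the exponential model \eqref{eq:group} with $C_{ii}\ge\frac12$, and with any irreducible $C$ in continuous time. An equilibrium $p^\star$ exists by Brouwer's theorem, and we again normalize so that $\pi(p^\star)=p^\star$. We write
\[
y=p/p^\star-\one,\quad b=p^\star/\pi(p),\quad d=\tfrac12\|p-p^\star\|_1.
\]
Then $u=b\circ(\one+y)$ and $|\log b_i|\le\gamma d$.

\subsection{\bf Case $\ell=2$}
\begin{thm}\label{thm:two}
For every chain of class $(2,1,\gamma)$ with $\gamma\le2$, both systems \eqref{eq:model} have a unique equilibrium, and it is globally asymptotically stable. For every $\gamma>2$, this fails for some exponential model of that class.
\end{thm}
\begin{proof}
The vector field \eqref{eq:field} is $-Lu$, where $L$ is a fixed symmetric graph Laplacian. Let $L^+$ be its pseudoinverse, and put
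\[
V(p)=(p-p^\star)^TL^+(p-p^\star).
\]
In continuous time,
\begin{equation}\label{eq:Vdot}
\dot V=-2\ip{p-p^\star}{u-\one}.
\end{equation}
In discrete time, the increment of $V$ has the additional term
\[
u^TLu\le2\sum_iL_{ii}(u_i-1)^2.
\]
Laziness at $p^\star$ and at $p$ gives $2L_{ii}\le p_i^\star\min\{1,1/b_i\}$. In both cases it therefore suffices to show that $\sum_ip_i^\star\Psi(y_i,b_i)>0$ whenever $d>0$. Here, for scalars $y\ge-1$ and $b>0$,
\begin{align*}
\Psi(y,b)&=2y(b+by-1)-\min\{1,\tfrac1b\}(b+by-1)^2\\
&=\begin{cases}y^2-(1-b)^2(1+y)^2,&b\le1,\\
b\big(y^2-(1-1/b)^2\big),&b\ge1.\end{cases}
\end{align*}
Let $s=1-e^{-2d}$ and $\kappa=2s^2/(1-s)$. We claim that, for $1-s\le b\le1/(1-s)$,
\begin{equation}\label{eq:minor}
\Psi(y,b)\ge2s\,y_++\big(\kappa+\min\{2s,1\}\big)y_--\kappa,
\end{equation}
where $y_\pm=\max\{\pm y,0\}$.

Suppose first that $b\le1$. Then $\Psi\ge P(y):=y^2-s^2(1+y)^2$, and $P$ is convex. Its tangent at $s/(1-s)$ gives $P(y)\ge2sy-\kappa$, which settles the case $y\ge0$. If $y<0$ and $s\le\frac12$, then $4s^2\ge\kappa$, so
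\[
P(y)=P(|y|)+4s^2|y|\ge(2s+\kappa)|y|-\kappa.
\]
If $-1\le y<0$ and $s\ge\frac12$, then $\kappa\ge1$, and the tangent at $-1$ gives
\[
P(y)\ge2|y|-1\ge(\kappa+1)|y|-\kappa.
\]
For $b\ge1$, $\Psi$ is concave in $b$, so only $b=1/(1-s)$ remains. There
\[
\Psi=\frac{y^2-s^2}{1-s}\ge\frac{2s(|y|-s)}{1-s}=(\kappa+2s)|y|-\kappa.
\]
This proves \eqref{eq:minor}.

Both $y_+$ and $y_-$ have mean $d$ under $p^\star$. So it remains to check that
\[
d>\frac{\kappa}{2s+\kappa+\min\{2s,1\}}.
\]
For $s\le\frac12$, the right side is $s/(2-s)=\tanh d<d$. For $s\ge\frac12$, the inequality reads
\[
f(s):=-\log(1-s)-\frac{4s^2}{1+s}>0.
\]
On $[\frac12,1)$ we have $f''=(1-s)^{-2}-8(1+s)^{-3}>0$. Also $f(\frac35)=\log\frac52-\frac9{10}>0.016$ and $f'(\frac35)=\frac1{16}$. Hence $f>0.016-\frac1{160}>0$ there. Thus $V$ is a strict Lyapunov function on $\cS$.

For the last assertion, take $n=2$, $W=I$ and $C_{ij}=\frac12$. The equilibria correspond to the roots $x=p_1-p_2$ of $x=\tanh(\gamma x/2)$. There are three when $\gamma>2$.
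\end{proof}

\begin{remark}
The function $V$ is a discrete $H^{-1}$ norm squared. Its use follows the duality method for equations of the form $\partial_t\rho=\Delta(a\rho)$; see \cite{pierre,ahn}.
\end{remark}

\subsection{\bf Case of general $\ell$}
The next result also addresses the question on bias raised at the end of \cite{source}. Let $\chi^2(p)=\sum_i(p_i-p_i^\star)^2/p_i^\star$.

\begin{thm}\label{thm:ell}
Consider a chain of class $(\ell,1,\gamma)$ with $\gamma\le1/(4\ell)$. Then $p^\star$ is globally asymptotically stable for both systems \eqref{eq:model}. Moreover, let $p(t)\in\cS$ solve \eqref{eq:dt} with a bias $\beta(t)$ of total mass zero added on the right. Let $\hat p(t)$ solve the same equation with $\Pi$ frozen at $p^\star$ and $\hat p(0)=p(0)$. Then, for every $T$,
\[
\sum_{t=0}^T\chi^2(p(t))\le4\sum_{t=0}^T\chi^2(\hat p(t)).
\]
The same bound holds for \eqref{eq:ct}, with integrals in place of sums.
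\end{thm}
\begin{proof}
Write $u=\one+y+w$, where $w=(b-\one)\circ(\one+y)$. Since $d\le\min\{1,\|y\|_\star/2\}$ and $\gamma\le\frac18$,
\[
\|w\|_\star\le(e^\gamma-1)\,d\,(1+\|y\|_\star^2)^{1/2}\le1.2\,\gamma\|y\|_\star.
\]
The error $x=(p-\hat p)/p^\star$ starts at $0$, and its increment (or derivative) is $-A(x+w)$. This linear system is exponentially stable on the vectors of mean zero. Its transfer function from $w$ to $x$ is $\lambda(\lambda+A)^{-1}-I$. Nonzero frequencies correspond to $\re(1/\lambda)=-\frac12$ in discrete time and to $\re(1/\lambda)=0$ in continuous time.

Let $a\ne0$ lie in the numerical range of $A$. By \eqref{eq:sector}, $\re(1/a)\ge1$ and $|a|\re(1/a)\ge2/\ell$. Therefore
\[
\frac{|\lambda+a|}{|\lambda|}=|a|\Big|\frac1a+\frac1\lambda\Big|\ge\frac{|a|}2\re\frac1a\ge\frac1\ell.
\]
The resulting bound also holds for $a=0$. So the transfer function has norm at most $\ell+1$. By Parseval's identity and causality, the norms on $[0,T]$ satisfy
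\[
\|x\|\le1.2\,\gamma(\ell+1)\|y\|\le\tfrac12\|y\|.
\]
Thus $\|y\|\le2\|y-x\|$, which is the stated bound. For $\beta=0$ its right side is bounded in $T$, and trajectories are Lipschitz, so $p(t)\to p^\star$. Local stability was proved in Section~\ref{sec:main} for $\gamma<1/\ell$.
\end{proof}

In the next two examples, \eqref{eq:lin} has an eigenvalue with positive real part. The equilibrium is then unstable for both systems \eqref{eq:model}. For the exponential model, $By=\gamma W(p^\star\circ y)$.

\subsubsection{Example (the order $1/\ell$ is optimal)}
Take the directed ring with $n=\ell\ge3$ states and $C_{jj}=C_{j,j+1}=\frac12$. Let $\theta_j=2\pi j/n$ and $W_{jk}=\frac12(1+\sin(\theta_j-\theta_k))$. The uniform distribution is an equilibrium. For $y_j=e^{\ii\theta_j}$ we have $By=-\frac{\ii\gamma}4y$. So \eqref{eq:lin} has an eigenvalue that is a positive multiple of
\[
-(1-e^{-2\pi\ii/\ell})(1+\ii\gamma/4).
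\]
Its real part is positive when $\gamma>4\tan(\pi/\ell)$. Hence the best threshold for $\Lambda=1$ lies between $1/(4\ell)$ and $4\tan(\pi/\ell)$.

\subsubsection{Example (instability with a stochastic $W$)}
Fix any $\gamma\in(0,2)$ and a small $\epsilon>0$. Build a directed ring from three identical blocks. Each block has one \emph{heavy} state of mass $q_j=\epsilon$, and $\lceil\epsilon^{-2}\rceil$ states that share the mass $\frac13-\epsilon$ equally. Let $C_{j,j+1}=\kappa/q_j=1-C_{jj}$, with $\kappa>0$ so small that $C_{jj}\ge\frac12$. Then $\bar\pi=q$.

For $|\lambda|\le7$, the sum of $\log(1+\lambda q_j)$ over a block is $\lambda/3+O(\epsilon^2)$. By Rouch\'e's theorem it equals $2\pi\ii/3$ for some $\lambda=2\pi\ii+O(\epsilon^2)$. The recursion $y_{j-1}=(1+\lambda q_j)y_j$ then closes up around the ring. We scale $y$ so that its values at the heavy states are the three cube roots of unity. Then $|y_j|=1+O(\epsilon^2)$ for all $j$, and $\sum_jq_jy_j=0$.

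Let $W_{jk}=0$ unless $k$ is heavy, and for heavy $k$ let
\[
W_{jk}=\tfrac13\big(1+\tfrac12\re(\ii y_j\bar y_k)\big).
\]
This matrix is stochastic, $Wy=\frac\ii4y$, and $Wq=\epsilon\one$. So $q$ is an equilibrium, and it is the only one because $\gamma<2$. The vector $y$ is an eigenvector of \eqref{eq:lin} with eigenvalue $\kappa e^{-\gamma\epsilon}\lambda(1-\ii\gamma\epsilon/4)$, whose real part is
\[
\kappa e^{-\gamma\epsilon}\big(\pi\gamma\epsilon/2+O(\epsilon^2)\big).
\]
This is positive when $\epsilon$ is a small absolute multiple of $\gamma$. Thus, however weak the reinforcement, the model of \cite{source} has an unstable unique equilibrium on some network with $O(\gamma^{-2})$ states.

\section{The DeGroot--Friedkin model with groupings}\label{sec:df}
\begin{prop}
In \eqref{eq:group}, let $r(x)=\gamma x$ with $0<\gamma<1$. Let $C$ be irreducible and reversible, and let $W$ be stochastic. Then \eqref{eq:ct} has a unique equilibrium, and it is globally asymptotically stable.
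\end{prop}
\begin{proof}
We keep the notation of Section~\ref{sec:exp}; identity \eqref{eq:Vdot} still holds. For $p\ne p^\star$, let $S=\{i:y_i>0\}$ and $\alpha=\sum_{i\in S}p_i^\star$, and put
\[
X_+=1+\frac d\alpha,\qquad X_-=1-\frac d{1-\alpha}\ge0.
\]
Each ratio $(1-p_j)/(1-p_j^\star)$ lies in $[X_-,X_+]$. Also
\[
1-\gamma(Wp)_i=1-\gamma+\gamma\sum_jW_{ij}(1-p_j).
\]
So $b_i$ is a convex combination of these ratios and of $1$, with positive weight on $1$. Hence $X_-<b_i<X_+$. By Cauchy--Schwarz,
\[
\sum_{i\in S}p_i^\star y_i(1+y_i)\ge dX_+,\quad
\sum_{i\notin S}p_i^\star|y_i|(1+y_i)\le dX_-.
\]
Thus $\ip{p-p^\star}{u}>X_-\,dX_+-X_+\,dX_-=0$, and $\dot V<0$.
\end{proof}

\section{State-dependent flows}\label{sec:flows}
The examples above show that the threshold in Theorem~\ref{thm:main} must depend on $\ell$. It must also depend on $\Lambda$, even under detailed balance.

\begin{prop}
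For every $\gamma>0$ there are $\Lambda$ and a chain of class $(2,\Lambda,\gamma)$ for which \eqref{eq:ct} has a nonconstant periodic solution.
\end{prop}
\begin{proof}
Take a small $\alpha>0$, an integer $n>2\pi/\alpha$, and $\theta_j=2\pi j/n$. Put
\begin{align*}
q_j(s)&=\tfrac1n\big(1+\tfrac12\cos(\theta_j-s)\big),\\
u_j(s)&=1+\tfrac12\cos(\theta_j-s+\alpha).
\end{align*}
With $e_j$ the standard basis, the vectors $(u_i-u_j)(e_j-e_i)$ span the tangent space of $\cS$. We claim that $q'(s)$ is interior to the cone they generate.

By duality, it suffices to show that $\ip{q'}{x}<0$ for every nonconstant $x$ such that $x_i\ge x_j$ whenever $u_i>u_j$. A proper nonempty superlevel set of such an $x$ is an arc of $m<n$ states, whose midpoint $\bar\theta$ is within $\pi/n$ of $s-\alpha$. The sum of $q_j'$ over this arc is
\[
\frac{\sin(\bar\theta-s)}{2n}\,\frac{\sin(m\pi/n)}{\sin(\pi/n)}<0.
\]
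Integrating over the levels proves the claim. Hence
\[
q'(s)=\sum_{i<j}k_{ij}(s)(u_i-u_j)(e_j-e_i)
\]
with positive coefficients $k_{ij}=k_{ji}$. They can be chosen smooth locally in $s$, and a partition of unity makes them smooth and periodic.

The functions $v_j(s)=\log(nq_j(s)/u_j(s))$ are $O(\alpha)$ in $C^1$, uniformly in $j$ and $n$. Let $\xi(p)=\sum_jp_je^{\ii\theta_j}$, so that $\xi(q(s))=e^{\ii s}/4$. Let $g=g(|\xi|)\in[0,1]$ be a fixed smooth cutoff that vanishes near $0$ and equals $1$ for $|\xi|\ge\frac18$. Define
\begin{align*}
\pi_j(p)&=\tfrac1n\exp\big(g\,v_j(\arg\xi)\big),\\
\Pi_{ij}(p)&=\kappa\big(g\,k_{ij}(\arg\xi)+1-g\big)/\pi_i(p),\quad i\ne j,
\end{align*}
with $\kappa>0$ so small that $\Pi_{ii}\ge\frac12$. This chain is of class $(2,\Lambda,O(\alpha))$ for some $\Lambda$, and $q(\kappa t)$ solves \eqref{eq:ct}.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:end}
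For lazy irreducible chains, slow mixing alone does not allow weak feedback to destroy global stability. By Theorem~\ref{thm:main}, that requires circulation around long cycles or a strong modulation of the flows, and the examples show that each of these can suffice.

Several quantitative questions remain. We have not computed $a_0$, and the optimal threshold is unknown for $\Lambda>1$. When $W$ is required to be stochastic, our results place the threshold of the exponential model only between the orders $1/\ell$ and $1/\sqrt\ell$. Finally, our discrete-time results do not cover chains with vanishing holding probabilities.

\end{document}
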